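\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue, urlcolor=blue, linktocpage]{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\ex}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

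\title{One Sample Point Separates Learning from Private Learning\\ at a Fixed Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bun, Kamath, Mouzakis, and Singhal proved that there is a class of distributions that can be learned to constant total variation error from a constant number of samples, while no $(\eps, \delta)$-differentially private mechanism reaches that error from any number of samples.
Their proof rests on a fingerprinting lower bound for private mean estimation.
We prove the separation with a new class, using only the pigeonhole principle and union bounds.
We also give a short, self-contained proof for their original class.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Can an accurate estimate of a distribution be forced to give away one of the samples it was computed from?
In \emph{distribution learning}, an algorithm sees independent draws from an unknown member of a class $\cH$ and has to approximate that member in total variation distance.
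\emph{Differential privacy} (DP)~\cite{DMNS06} adds the requirement that no single draw have much influence on the output.

For pure DP, packing arguments show that this requirement can make a learnable class unlearnable~\cite{BKSW19}.
Ashtiani conjectured that it never does so for $(\eps, \delta)$-DP~\cite{Ash22}.
Afzali et al.~\cite{AABKLMS26} recently proved the conjecture for classes that are learnable to \emph{every} error.
When the error is fixed in advance, the conjecture is false, by the following theorem of Bun, Kamath, Mouzakis, and Singhal.\footnote{Statement numbers for~\cite{BKMS24} refer to the revised arXiv version.}

\begin{theorem}[{\cite{BKMS24}}; informal version of Theorems~\ref{thm:main} and~\ref{thm:trapdoor}]
\label{thm:informal}
There are a constant $\alpha > 0$ and a class of distributions $\cH$ with the following properties.
\begin{enumerate}
    \item From $\cO(1)$ samples of any $\cD \in \cH$, one can find a member of $\cH$ that is within total variation distance $\alpha$ of $\cD$ with probability at least $0.9$.
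    \item For no sample size $n$ can an $(\eps, \delta)$-DP mechanism with $\eps \le 1$ and $\delta = \cO(1/n)$ match this error and success probability, even if it may output distributions outside $\cH$.
\end{enumerate}
\end{theorem}

The proof in~\cite{BKMS24}, which is the only one we know of, uses a ``trapdoor'' class of mixtures.
It turns a private learner for that class into a private estimator for the mean of a binary product distribution.
It then imports two results from~\cite{KLSU19}: a fingerprinting lower bound on the mean squared error of such estimators, and an amplification step that extends the bound to constant success probability.
These tools are designed to give sharp rates, and the theorem asks for no rate.

\begin{question}
\label{q:main}
Can Theorem~\ref{thm:informal} be proved directly from the definition of privacy, with no lower bound for mean estimation?
\end{question}

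We show that it can.
Take a set $S$ of $k$ positive integers, give each of them mass $\alpha / (k - 1)$, and put the remaining mass on $0$.
The mass of $S$ then exceeds the allowed error $\alpha$ by the mass of exactly one point.
So a learner has to find one element of $S$, and one is enough.
A non-private learner copies it from the sample.
But if $k$ is large, no element of $S$ appears twice in the sample, and a private mechanism can rarely name a random integer that it has seen at most once.
Section~\ref{sec:main} contains the whole proof.
It applies to every finite $\eps$, and to a range of $\delta$ that is optimal up to an absolute constant factor.

The formal statement in~\cite[Theorem 3.8]{BKMS24} names the trapdoor class.
That class also has a feature which ours lacks: it stays hard when the private learner is allowed a larger constant error than the non-private one.
To cover both points, Section~\ref{sec:trapdoor} gives an independent proof for the trapdoor class.
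This second proof is a fingerprinting argument, cut down to one linear identity, Laplace's rule of succession, and Chebyshev's inequality.
It needs no reduction and no amplification.
We do not reprove the intermediate bound of order $\sqrt{d}$ in dimension $d$ from~\cite[Corollary 3.6]{BKMS24}, since the theorem does not need it.

\paragraph{Related Work.}
It is folklore that a private mechanism over a huge domain can output an item held by one person only with probability about $\delta$.
This is why private histograms suppress small counts (see, e.g.,~\cite{KKMN09}).
Lower bounds that re-identify a sample point from the output are also standard~\cite{BUV14, BZ16}.
The closest to ours is that of Moran, Shlimovich, and Yan~\cite{MSY26} for PAC learning of partial concept classes, which likewise extracts from the output a short list that meets the sample.
Distributions with a large atom at a known point and some mass spread over an unknown finite set appear in~\cite{LB23, BBKL23}.
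Our contribution in Section~\ref{sec:main} is the choice of masses that makes the folklore fact sufficient.

In Section~\ref{sec:trapdoor}, the class and the idea behind its non-private learner are from~\cite{BKMS24}.
Drawing a random mean and correlating the output with each sample is the fingerprinting method~\cite{BUV14, DSSUV15, BSU17}, and analyzing it through the posterior mean follows Narayanan~\cite{Nar23}.
The expectation of our identity~\eqref{eq:identity} is the uniform-prior case of a fingerprinting lemma of Steinke and Ullman~\cite{SU17}.

\section{Preliminaries}
\label{sec:prelim}

\textbf{General Notation.}
We write $[n]$ for $\{1, \dots, n\}$.
Samples come from a countable domain $\cX$, and $X \sim \cD^{\otimes n}$ means that $X = (X_1, \dots, X_n)$ consists of independent draws from $\cD$.
The total variation distance has the equivalent forms
\[
    \TV(Q, \cD) = \max_{A \subseteq \cX} \bigl( \cD(A) - Q(A) \bigr) = \frac{1}{2} \sum_{x \in \cX} |\cD(x) - Q(x)|,
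\]
and the maximum is attained by $A = \{x : \cD(x) > Q(x)\}$.

\begin{definition}[Learner]
A randomized map $M$ from $\cX^n$ to distributions over $\cX$ is an \emph{$(\alpha, \rho)$-learner} for $\cH$ if $\pr{\TV(M(X), \cD) \le \alpha} \geq \rho$ whenever $\cD \in \cH$ and $X \sim \cD^{\otimes n}$.
It is \emph{proper} if its output always lies in $\cH$.
\end{definition}

\begin{definition}[Differential Privacy~\cite{DMNS06}]
Two datasets in $\cX^n$ are \emph{neighbors} if they differ in one entry.
We call $M$ \emph{$(\eps, \delta)$-DP} if all neighbors $X, X'$ and all measurable sets $E$ of outputs satisfy
\begin{equation}
    \pr{M(X) \in E} \le e^{\eps} \, \pr{M(X') \in E} + \delta. \label{eq:dp}
\end{equation}
\end{definition}

Throughout, $\eps$ is any finite non-negative number.
By averaging, \eqref{eq:dp} also holds for a random triple $(X, X', E)$ that is independent of the coins of $M$, provided $X$ and $X'$ are always neighbors.

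\section{The Construction and Proofs}
\label{sec:main}

Fix $\alpha \in (0, \frac{1}{2}]$ and let $\cX = \{0, 1, 2, \dots\}$.
For a finite non-empty set $S$ of positive integers, define $\cD_S$ by
\[
    \cD_S(x) \coloneqq \frac{\alpha}{\max\{1, |S| - 1\}} \quad \text{for } x \in S,
    \qquad \cD_S(0) \coloneqq 1 - \cD_S(S).
\]
This is a distribution, since $\alpha \le \cD_S(S) \le 2 \alpha \le 1$.
Let $\cG_\alpha$ be the class of all the $\cD_S$.
We begin with the private lower bound.

\begin{lemma}
\label{lem:lb}
If an $(\eps, \delta)$-DP mechanism $M$ on $n$ samples is an $(\alpha, \rho)$-learner for $\cG_\alpha$, then $\rho \le \alpha n \delta$.
\end{lemma}

\begin{proof}
Fix $k \geq 2$ disjoint blocks of $N$ positive integers each.
Independently for each $j \in [k]$, draw $s_j$ uniformly from the $j$-th block.
Put $S \coloneqq \{s_1, \dots, s_k\}$ and $s_0 \coloneqq 0$.

Call a point $x$ \emph{heavy} for a distribution $Q$ if $Q(x) \geq \alpha / k^2$.
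Any $Q$ has at most $k^2 / \alpha$ heavy points.
If $\TV(Q, \cD_S) \le \alpha$, then
\[
    Q(S) \geq \cD_S(S) - \alpha = \frac{\alpha}{k - 1},
\]
so some point of $S$ is heavy for $Q$.
Hence, for $X \sim \cD_S^{\otimes n}$, some point of $S$ is heavy for $M(X)$ with probability at least $\rho$.

To bound this probability from above, generate the sample as $X_i = s_{I_i}$.
Here the \emph{labels} $I_1, \dots, I_n$ are i.i.d.\ and independent of $S$, take each value $j \in [k]$ with probability $\alpha / (k - 1) \le 1 / k$, and are $0$ otherwise.
The probability that some non-zero label is repeated is at most $n^2 / k$.
Condition on a label sequence with no such repetition, and let $m$ be its number of non-zero labels.
There are two cases for $j \in [k]$.
\begin{itemize}
    \item If $j$ is not among the labels, then $M(X)$ is independent of $s_j$.
    So $s_j$ is heavy for $M(X)$ with probability at most $k^2 / (\alpha N)$.
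    \item If $j$ is among the labels, replace the single entry $s_j$ of $X$ by $0$.
    The resulting neighbor $X'$ is independent of $s_j$, so $s_j$ is heavy for $M(X')$ with probability at most $k^2 / (\alpha N)$.
    By~\eqref{eq:dp}, it is heavy for $M(X)$ with probability at most $e^{\eps} k^2 / (\alpha N) + \delta$.
\end{itemize}
These $k$ bounds add up to at most $e^{\eps} k^3 / (\alpha N) + m \delta$.
The expected number of non-zero labels is $\alpha n k / (k - 1)$, so averaging over the labels gives
\[
    \rho \le \frac{n^2}{k} + \frac{e^{\eps} k^3}{\alpha N} + \frac{k}{k - 1} \, \alpha n \delta.
\]
Let $N \to \infty$, and then let $k \to \infty$.
\end{proof}

Without privacy, one non-zero sample suffices.

\begin{lemma}
\label{lem:ub}
For every $n$, the class $\cG_\alpha$ has a proper $(\alpha, 1 - (1 - \alpha)^n)$-learner on $n$ samples.
\end{lemma}

\begin{proof}
Output $\cD_{\{x\}}$, where $x$ is the first non-zero sample, or $x = 1$ if there is none.
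If the target is $\cD_S$, then $x \in S$ with probability at least $1 - (1 - \alpha)^n$.
Suppose this happens.
If $|S| = 1$, the output equals the target.
Otherwise, since $\cD_S(x) \le \alpha$ and $\cD_S(0) \le 1 - \alpha$, the target exceeds the output exactly on $S \setminus \{x\}$, where the output has no mass.
The distance is therefore $\cD_S(S \setminus \{x\}) = \alpha$.
\end{proof}

The two lemmas give the separation.

\begin{theorem}
\label{thm:main}
For every $\alpha \in (0, \frac{1}{2}]$:
\begin{enumerate}
    \item The class $\cG_\alpha$ has a proper $(\alpha, 0.9)$-learner on $\lceil 3 / \alpha \rceil$ samples.
    \item For all $n \geq 1$, $\eps \geq 0$, and $\delta < 0.9 / (\alpha n)$, it has no $(\eps, \delta)$-DP $(\alpha, 0.9)$-learner on $n$ samples, proper or not.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Lemma~\ref{lem:ub}, as $(1 - \alpha)^n \le e^{-3} < 0.1$ for $n \geq 3 / \alpha$.
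The second is Lemma~\ref{lem:lb}.
\end{proof}

\begin{remark}
\label{rem:delta}
The theorem always covers $\delta \le 1 / n$, and for any given constant $K$ it covers $\delta \le K / n$ once $\alpha < 0.9 / K$.
This range is optimal up to an absolute constant factor.
Indeed, keep each entry independently with probability $\delta$, replace the others by $0$, and run the learner of Lemma~\ref{lem:ub}.
This mechanism is $(0, \delta)$-DP.
It succeeds with probability at least $1 - (1 - \alpha \delta)^n$, which exceeds $0.9$ when $\delta \geq 3 / (\alpha n)$.
\end{remark}

\section{The Trapdoor Class}
\label{sec:trapdoor}

The proof of Theorem~\ref{thm:informal} is complete.
It relies on the two learners having the same target error, since the point mass at $0$ is within $\alpha + \alpha / (k - 1)$ of every $\cD_S$ with $|S| = k \geq 2$.
We now treat the class of~\cite{BKMS24}, for which there is a gap between the two errors.

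Fix $w \in (0, 1)$.
For $d \geq 2$ and $\mu \in [-1, 1]^d$, let $P_\mu$ be the product distribution on $\{\pm 1\}^d$ with mean $\mu$.
A sample from $\cD_{w, \mu}$ is formed from a vector $V \sim P_\mu$ and an independent label $I$, which is $0$ with probability $w$ and is otherwise uniform in $[d]$.
If $I = 0$, the sample is the whole vector $V$, called a \emph{key}.
If $I = j \neq 0$, the sample is the integer $j V_j \in \{\pm j\}$.
Let $\cH_w$ be the class of all the $\cD_{w, \mu}$, over all $d \geq 2$.
This is the class $\cH_w$ of~\cite{BKMS24}, with their parameter $p$ replaced by $\mu = 2 p - 1$ and the bit $0$ written as $-1$.

\begin{lemma}
\label{lem:trap_lb}
Let $\alpha < (1 - w) / 8$.
If an $(\eps, \delta)$-DP mechanism $M$ on $n$ samples is an $(\alpha, \rho)$-learner for $\cH_w$, then $\rho \le w n \delta$.
\end{lemma}

\begin{proof}
Draw $\mu$ uniformly from $[-1, 1]^d$.
Form $Y \sim \cD_{w, \mu}^{\otimes n}$ from vectors $X = (X_1, \dots, X_n) \sim P_\mu^{\otimes n}$ and labels $I_1, \dots, I_n$, and let $Q \coloneqq M(Y)$.
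For $j \in [d]$, set $h_j \coloneqq 1$ if $Q(j) \geq Q(-j)$, and $h_j \coloneqq -1$ otherwise.

We have $\cD_{w, \mu}(j) - \cD_{w, \mu}(-j) = (1 - w) \mu_j / d$.
So if $h_j \mu_j < 0$, the absolute errors of $Q$ at $j$ and $-j$ add up to at least $(1 - w) |\mu_j| / d$.
Hence
\begin{equation}
    \TV(Q, \cD_{w, \mu}) \geq \frac{1 - w}{2 d} \sum_{j \,:\, h_j \mu_j < 0} |\mu_j| = \frac{1 - w}{4 d} \bigl( \|\mu\|_1 - \ip{h}{\mu} \bigr). \label{eq:tv}
\end{equation}
With $\bar{\mu} \coloneqq \frac{1}{n + 2} \sum_{i} X_i$, we also have the identity
\begin{equation}
    2 \ip{h}{\mu} = (n + 2) \ip{h}{\mu - \bar{\mu}} + \sum_{i \in [n]} \ip{h}{X_i - \mu}. \label{eq:identity}
\end{equation}
Put $t \coloneqq d^{2/3}$ and $\eta \coloneqq d / t^2 = d^{-1/3}$.
Chebyshev's inequality (Fact~\ref{fact:chebyshev}) gives three bounds.
\begin{enumerate}
    \item $\pr{\|\mu\|_1 < d / 2 - t} \le \eta$, because the $|\mu_j|$ are independent with mean $1/2$.

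    \item $\pr{\ip{h}{\mu - \bar{\mu}} > t} \le \eta$.
    Indeed, given $X$, the vector $\mu$ is independent of $h$, has independent coordinates, and has mean $\bar{\mu}$ (Fact~\ref{fact:laplace}).

    \item $\pr{\ip{h}{X_i - \mu} > t + 2} \le e^{\eps} \eta + w \delta$ for each $i$.
    To see this, condition on $\mu$ and the labels.
    If $I_i = j \neq 0$, then coordinate $j$ contributes at most $2$, and the vector of the other coordinates of $X_i$ is independent of $h$.
    The probability is then at most $\eta$.
    If $I_i = 0$, let $Y'$ be $Y$ with $Y_i$ replaced by the integer $1$.
    The signs $h'$ obtained from $M(Y')$ are independent of $X_i$.
    The probability is thus at most $\eta$ for $h'$, and at most $e^{\eps} \eta + \delta$ for $h$ by~\eqref{eq:dp}.
    This second case has probability $w$.
\end{enumerate}
If none of these $n + 2$ events occurs, then~\eqref{eq:identity} gives $\ip{h}{\mu} \le (n + 1) t + n$, and~\eqref{eq:tv} gives
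\[
    \TV(Q, \cD_{w, \mu}) \geq \frac{1 - w}{4} \left( \frac{1}{2} - \frac{(n + 2) t + n}{d} \right).
\]
For all large $d$ this exceeds $\alpha$, so $\rho \le (2 + n e^{\eps}) \eta + w n \delta$.
Let $d \to \infty$.
\end{proof}

As in~\cite{BKMS24}, the non-private learner estimates $\mu$ from the keys.
We divide their sum by their expected number, so that a second moment bound suffices.

\begin{lemma}
\label{lem:trap_ub}
For $\alpha \in (0, 1)$, the class $\cH_{\alpha / 2}$ has a proper $(\alpha, 0.9)$-learner on $n = \lceil 800 / \alpha^3 \rceil$ samples.
\end{lemma}

\begin{proof}
Let $w = \alpha / 2$, let $\cD_{w, \mu}$ be the target, and let $\nu$ be the sum of the keys in the sample divided by $w n$.
Each $\nu_j$ is an average of $n$ independent variables with mean $\mu_j$ and second moment $1 / w$, so $\ex{|\nu_j - \mu_j|} \le 1 / \sqrt{w n} \le \alpha / 20$.
By Markov's inequality, $\|\nu - \mu\|_1 \le \alpha d$ except with probability at most $1 / 20$.
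Also, the sample contains a key except with probability at most $e^{-w n} < 1 / 20$.

The learner reads $d$ from a key, moves each $\nu_j$ to the nearest point $\widehat{\mu}_j$ of $[-1, 1]$, and outputs $\cD_{w, \widehat{\mu}}$.
If there is no key, it outputs an arbitrary member of the class.
When both of the above events hold,
\[
    \TV(\cD_{w, \widehat{\mu}}, \cD_{w, \mu}) = w \, \TV(P_{\widehat{\mu}}, P_\mu) + \frac{1 - w}{2 d} \|\widehat{\mu} - \mu\|_1 \le w + \frac{\|\nu - \mu\|_1}{2 d} \le \alpha. \qedhere
\]
\end{proof}

We obtain~\cite[Theorem 3.8]{BKMS24} with explicit constants and with no upper bound on $\eps$.

\begin{theorem}
\label{thm:trapdoor}
For every $\alpha \in (0, \frac{1}{9}]$:
\begin{enumerate}
    \item The class $\cH_{\alpha / 2}$ has a proper $(\alpha, 0.9)$-learner on $\lceil 800 / \alpha^3 \rceil$ samples.
    \item For all $n \geq 1$, $\eps \geq 0$, and $\delta < 1.8 / (\alpha n)$, it has no $(\eps, \delta)$-DP $(\frac{1}{9}, 0.9)$-learner on $n$ samples, proper or not.
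    In particular, it has no such $(\alpha, 0.9)$-learner.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Lemma~\ref{lem:trap_ub}.
The second is Lemma~\ref{lem:trap_lb} with $w = \alpha / 2 \le \frac{1}{18}$ and error $\frac{1}{9}$, which applies because $(1 - w) / 8 \geq \frac{17}{144} > \frac{1}{9}$.
\end{proof}

\appendix

\section{Standard Facts}
\label{sec:appendix}

The two textbook facts below are used only in Section~\ref{sec:trapdoor}.
The first is a case of \emph{Chebyshev's inequality}.

\begin{fact}
\label{fact:chebyshev}
Let $r \le d$, let $V \in [-1, 1]^r$ have independent coordinates, and let $h \in \{\pm 1\}^r$ be independent of $V$.
Then $\pr{\ip{h}{V - \ex{V}} > t} \le d / t^2$ for every $t > 0$.
\end{fact}

\begin{proof}
Given $h$, the inner product has mean $0$ and variance $\sum_j \mathrm{Var}(V_j) \le d$.
\end{proof}

The second is \emph{Laplace's rule of succession}, written for signs.

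\begin{fact}
\label{fact:laplace}
Let $\mu$ be uniform in $[-1, 1]^d$ and let $X \sim P_\mu^{\otimes n}$.
Given $X$, the coordinates of $\mu$ are independent, and $\ex{\mu \mid X} = \frac{1}{n + 2} \sum_{i} X_i$.
\end{fact}

\begin{proof}
The prior and the likelihood factor over the coordinates, so the posterior does too.
Suppose that coordinate $j$ equals $1$ in $a$ of the vectors $X_i$ and $-1$ in the other $b = n - a$.
The posterior density of $\mu_j$ is proportional to $f(u) = (1 + u)^a (1 - u)^b$.
The function $(1 - u^2) f(u)$ vanishes at $\pm 1$, so its derivative $\bigl( a - b - (n + 2) u \bigr) f(u)$ has integral $0$ over $[-1, 1]$.
Thus $\ex{\mu_j \mid X} = (a - b) / (n + 2)$.
\end{proof}

\end{document}
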